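# A Short Proof for the Optimal Averaged Hausdorff Archive of a Circularly Convex Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudolph, Schütze and Trautmann found that the best finite approximation of a circularly convex Pareto front, in the averaged Hausdorff distance $\Delta_2$, consists of equally spaced points that miss the front but approach it quickly. We give a short proof of this result, including global optimality and uniqueness. The norm is Euclidean and the points may be placed freely in the plane. A pointwise inequality reduces the problem to placing a single point, which is done by completing a square and using the concavity of the sine. One additional convexity argument extends the result to $\Delta_p$ for all $1\le p<\infty$.

**Keywords:** Multi-objective optimization · Averaged Hausdorff distance · Convex front · Optimal archives · Quantization

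## 1 Introduction

A set-based multiobjective optimizer returns a finite archive as a substitute for the Pareto front, and a quality indicator rates this substitute. To interpret the rating, one should know which archives the indicator prefers. For the averaged Hausdorff distance $\Delta_p=\max(\mathsf{GD}_p,\mathsf{IGD}_p)$ of [1], this question was studied for concave bi-objective fronts in [2].

Rudolph, Schütze and Trautmann [3] treated the convex quarter circle. Their main result is that the optimal archive is equally spaced, disjoint from the front, and close to it when the archive is large. Their derivation, carried out for $p=2$, divides the front into arcs and verifies that equal arcs solve the stationarity equations of $\mathsf{IGD}_2$. Their convexity argument for global optimality keeps the arcs fixed. The required comparison of $\mathsf{GD}_2$ with $\mathsf{IGD}_2$ is numerical for more than two points, and they ask for an analytic proof.

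Minimizing $\mathsf{IGD}_2$ is also a problem of optimal quantization. Rosenblatt and Roychowdhury [4, Theorem 2.2.1] treat the full circle through Voronoi arcs, their centroids and stationarity equations. The formula for a circular arc is given in [5, Proposition 4.1]. The closest direct proof we know is due to Zou, Hussein and Chen [6, Lemma 14], for the full circle and squared error. It compares each cell with a centered arc of the same measure and then combines the bounds over the cells.

Our proof does not divide the front among the points of a competing archive. We draw a disc of one fixed radius around each point and bound the contribution of each disc separately. A disc automatically meets the circle in a centered arc, so no argument about the shape or rearrangement of cells is needed. There is also no optimization over a vector of cell sizes, and existence and uniqueness follow from the same inequality.

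The underlying pointwise estimate is classical. It is the Lagrangian bound of facility location [7] with a constant multiplier; see [8] for such bounds as optimality certificates in clustering. Our contribution is to show that it is exact for the quarter circle. This holds for every finite $p\ge1$, whereas the optimal archives computed in [3–6] concern $p=2$.

Section 2 contains the only lemma, and Sect. 3 fixes the notation. The theorem is proved in Sect. 4, whose last subsection is needed only for $p\neq2$. Section 5 concludes.

## 2 Mathematical Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$ and write $t_+=\max(t,0)$. For $r\ge0$ let $D(r,\theta)=|e^{i\theta}-r|$, so that

$$D(r,\theta)^2=1+r^2-2r\cos\theta=(r-\cos\theta)^2+\sin^2\theta. \tag{1}$$

**Lemma 1.** *Let $1\le p<\infty$ and $0<a\le\pi/4$.*

*(a) The function $I(r)=\int_0^a D(r,\theta)^p\,d\theta$ has a unique minimizer $\rho$, and $\cos a<\rho<1$. If $p=2$, then $\rho=(\sin a)/a$.*

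*(b) Let $R=D(\rho,a)$. On the set $r\ge0$, $0\le b\le\pi/3$, the function*

$$H(r,b)=\int_0^b\big(R^p-D(r,\theta)^p\big)\,d\theta$$

*attains its maximum at $(\rho,a)$ and nowhere else.*

*Proof for $p=2$.* Let $g(b)=\int_0^1\sin(2bt)\,dt$, which equals $(\sin^2b)/b$ for $b>0$. Completing the square gives, for $b>0$,

$$\int_0^b D(r,\theta)^2\,d\theta=b-g(b)+b\Big(r-\frac{\sin b}{b}\Big)^2. \tag{2}$$

Taking $b=a$ proves (a), because $\sin a<a<\tan a$. Since $g'(a)=2\rho\cos a-\rho^2=1-R^2$, we also get

$$H(r,b)\le g(b)-g'(a)\,b .$$

The function $g$ inherits strict concavity on $[0,\pi/2]$ from the sine. Hence the right-hand side is maximal only at $b=a$, and there equality holds exactly for $r=\rho$. □

The other exponents are treated in Sect. 4.4.

## 3 Averaged Hausdorff Distance

The circularly convex front is $\{(1-\cos\omega,\,1-\sin\omega):0\le\omega\le\pi/2\}$. After applying the isometry $x\mapsto(1,1)-x$, we may work with

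$$F^*=\{e^{i\omega}:0\le\omega\le\pi/2\}.$$

An *archive* of size $m$ is a set of $m$ points in the plane. We write $d(x,A)$ for the Euclidean distance from a point $x$ to a set $A$.

**Definition 1** (see [1, 3]). *For an archive $Y$ of size $m$, let*

$$\mathsf{GD}_p(Y)=\Big(\frac1m\sum_{y\in Y}d(y,F^*)^p\Big)^{1/p},\qquad
\mathsf{IGD}_p(Y)=\Big(\frac2\pi\int_0^{\pi/2}d(e^{i\omega},Y)^p\,d\omega\Big)^{1/p}.$$

*The averaged Hausdorff distance between $Y$ and $F^*$ is $\Delta_p(Y)=\max(\mathsf{GD}_p(Y),\mathsf{IGD}_p(Y))$.*

As in the calculation in [3], the archive points are unconstrained. The optimum found below is therefore also the unique optimum within any feasible region that contains it.

## 4 Construction of the Optimal Archive

**Theorem 1.** *Let $m\ge1$, $1\le p<\infty$ and $a=\pi/(4m)$, and let $\rho$ be as in Lemma 1. Among all archives of size $m$, the equally spaced archive*

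$$Y^*=\{\rho\,e^{i(2j-1)a}:j=1,\dots,m\}$$

*is the unique minimizer of both $\mathsf{IGD}_p$ and $\Delta_p$. Each of its points has distance $1-\rho$ from the front, and*

$$0<1-\rho<\frac{\pi^2}{32m^2}.$$

*In particular, $Y^*\cap F^*=\emptyset$. For $p=2$,*

$$\rho=\frac{\sin a}{a},\qquad \mathsf{GD}_2(Y^*)=1-\rho,\qquad \Delta_2(Y^*)=\mathsf{IGD}_2(Y^*)=\sqrt{1-\rho^2}.$$

In the original coordinates the optimal points are

$$\big(1-\rho\cos((2j-1)a),\;1-\rho\sin((2j-1)a)\big),\qquad j=1,\dots,m.$$

We keep the plan of [3], which is to minimize $\mathsf{IGD}_p$ and to check that $\mathsf{GD}_p$ is the smaller term at the minimizer.

### 4.1 Averaged Generational Distance ($\mathsf{GD}_p$)

A point $re^{i\psi}$ with $r\ge0$ and $0\le\psi\le\pi/2$ has distance at least $|1-r|$ from every point of $F^*$, with equality at $e^{i\psi}$. Thus every point of $Y^*$ has distance exactly $1-\rho$ from $F^*$, and every point of $F^*$ has distance at least $1-\rho$ from $Y^*$. Therefore

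$$\mathsf{GD}_p(Y^*)=1-\rho\le\mathsf{IGD}_p(Y^*). \tag{3}$$

### 4.2 Averaged Inverted Generational Distance ($\mathsf{IGD}_p$)

Take $R$ and $H$ from Lemma 1. For $y=re^{i\psi}$, let $A_y$ be the set of points of the unit circle at distance less than $R$ from $y$. By (1), $D(r,\theta)$ is even in $\theta$ and nondecreasing on $[0,\pi]$, and

$$R\le D(1,a)\le a<\sin(\pi/3)\le D(r,\pi/3).$$

So $A_y$ is an open arc centered at $e^{i\psi}$, possibly empty, of half-length $b_y<\pi/3$. If $|y|=\rho$, then $b_y=a$.

For every archive $Y$ of size $m$ and every $x\in F^*$,

$$R^p-d(x,Y)^p\;\le\;\sum_{y\in Y}\big(R^p-|x-y|^p\big)_+ , \tag{4}$$

because the term of a nearest point $y$ is already at least the left-hand side. Equality holds if $x$ lies in exactly one arc $A_y$. The inequality is strict if $x$ lies in two or more.

Integrate (4) over $F^*$, extend each integral on the right to the whole circle, and apply Lemma 1(b):

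$$\frac\pi2\big(R^p-\mathsf{IGD}_p(Y)^p\big)\;\le\;\sum_{y\in Y}2H(|y|,b_y)\;\le\;2m\,H(\rho,a). \tag{5}$$

For $Y=Y^*$ all points have modulus $\rho$, and the arcs $A_y$ tile $F^*$ up to their endpoints. Both inequalities in (5) are then equalities, so $Y^*$ minimizes $\mathsf{IGD}_p$.

Any other minimizer $Y$ must also give equality throughout (5). Equality on the right forces $|y|=\rho$ and $b_y=a$ for all $y\in Y$. Equality on the left forces the open arcs $A_y$ to be pairwise disjoint and contained in $F^*$. There is only one way to fit $m$ disjoint open arcs of length $2a$ into an arc of length $2ma$. Hence $Y=Y^*$.

### 4.3 Optimal Averaged Hausdorff Archive ($\Delta_p$)

For every archive $Y\ne Y^*$ of size $m$, Sect. 4.2 and (3) give

$$\Delta_p(Y)\ge\mathsf{IGD}_p(Y)>\mathsf{IGD}_p(Y^*)=\Delta_p(Y^*).$$

Lemma 1(a) gives $0<1-\rho<1-\cos a\le a^2/2=\pi^2/(32m^2)$. Finally, the tiling shows that $\mathsf{IGD}_p(Y^*)^p=I(\rho)/a$. For $p=2$ this equals $1-\rho^2$ by (2). This proves Theorem 1. □

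For $p=2$ we obtain in particular the identity $\mathsf{GD}_2=1-\sqrt{1-\mathsf{IGD}_2^2}$ at $Y^*$, and

$$\mathsf{GD}_2(Y^*)\sim\frac{\pi^2}{96m^2},\qquad \mathsf{IGD}_2(Y^*)\sim\frac{\pi}{4\sqrt3\,m}\qquad(m\to\infty).$$

The identity and both orders of decay were observed numerically in [3].

### 4.4 Other Exponents

The proof for $p=2$ is complete. For the other exponents, only the lemma remains to be shown.

*Proof of Lemma 1 for $1\le p<\infty$.*

(a) For $0<\theta\le\pi/3$, formula (1) shows that $D$, and hence $D^p$, is strictly convex in $r$. The derivative $\partial_rD^p=pD^{p-2}(r-\cos\theta)$ is at most $pD^{p-1}$ in absolute value. By dominated convergence, $I$ and $H$ are continuously differentiable. Moreover, $I$ is strictly convex and $I'(\cos a)<0<I'(1)$. This proves (a).

(b) We first show that $(r,w)\mapsto D(r,1/w)$ is strictly convex on

$$\Omega=[1/2,\infty)\times[3/\pi,\infty).$$

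Move along a segment in $\Omega$ at constant nonzero speed. The case of constant $w$ was settled in (a). Otherwise $\theta=1/w$ satisfies $\theta'\ne0$ and $\theta''=2\theta'^2/\theta$. Put $z=e^{i\theta}-r\ne0$, so that $D=|z|$ and $z''=(i\theta''-\theta'^2)e^{i\theta}$. Differentiating $D^2=|z|^2$ twice and using $|D'|\le|z'|$, we get

$$DD''\ge\operatorname{Re}(\bar z z'')=\theta'^2\Big(2r\,\frac{\sin\theta}{\theta}+r\cos\theta-1\Big)>0 .$$

The last step uses $r\ge1/2$, together with $(\sin\theta)/\theta>3/4$ and $\cos\theta\ge1/2$ for $0<\theta\le\pi/3$. This proves strict convexity of $D(r,1/w)$, and hence of its $p$th power.

Now let $M=H(\rho,a)$ and

$$K(r,w)=w\big(M-H(r,1/w)\big)=Mw-R^p+\int_0^1D(r,s/w)^p\,ds .$$

For $0<s\le1$, the injective linear map $(r,w)\mapsto(r,w/s)$ sends $\Omega$ into itself. Thus $K$ is strictly convex on $\Omega$.

At $(\rho,a)$ we have $H=M$, $\partial_rH=-I'(\rho)=0$ and $\partial_bH=R^p-D(\rho,a)^p=0$. So $K$ and its gradient vanish at the interior point $(\rho,1/a)$ of $\Omega$, and $K$ is positive elsewhere on $\Omega$. This proves (b) for $r\ge1/2$ and $b>0$.

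If $r<1/2$ and $b>0$, then (1) and $\cos\theta\ge1/2$ give $H(r,b)\le H(1/2,b)<M$. Finally, $H(r,0)=0<M$, because $D(\rho,\theta)<R$ for $0\le\theta<a$. □

## 5 Conclusions

For the circularly convex front and the Euclidean norm, inequality (4) reduces the search for an optimal archive to the placement of one point. This gives a short proof of the main result of [3], including the analytic comparison of $\mathsf{GD}_p$ and $\mathsf{IGD}_p$ requested there. For every finite $p\ge1$, the optimal archive of size $m$ is unique, equally spaced, and at a positive distance $O(m^{-2})$ from the front. The argument relies on rotational symmetry, which lets optimal single points tile the front with their arcs. We make no claim for other convex fronts or for more than two objectives.
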